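# Coupling Thresholds for Sub-Gradient Play with Uneven Activeness: A Sharp Logarithmic Law and a Family of Power Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projected sub-gradient play with diminishing steps in leader-follower network games, where activeness and communication are random and history dependent. Let $R$ bound the ratio between the agents' effective speeds. We ask how much coupling can be tolerated, uniformly in the number of agents. Strategy sets are compact and convex, and each cost is a 1-strongly convex private term plus a smooth coupling term. Play converges almost surely and in mean square if the Euclidean Lipschitz constant of the coupling gradients is at most $1/(\frac2\pi\ln R+5)$. The constant $2/\pi$ is optimal. If the coupling has a potential part of fixed strength $s\in(0,1)$, the tolerable non-potential part instead decays polynomially in $R$. For all but countably many $s$ it equals $R^{-\theta(s)+o(1)}$, with $0<\theta(s)<1/2$. The exponent is characterized by a one-dimensional Sobolev inequality and is bounded explicitly on both sides.

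## I. Introduction

In a network game, the cost of each agent depends on its own strategy and on those of its neighbors. A standard hypothesis is that the coupling, measured in spectral norm, is weaker than the curvature of the private costs. The equilibrium is then unique and synchronous dynamics find it [2].

Shokri and Kebriaei [1] studied a much less regular protocol. Followers wake up and communicate with history-dependent probabilities, a leader acts intermittently, and step sizes are uncoordinated. The effective speeds can then fluctuate within a ratio $R$. With curvatures normalized to one, their convergence condition asks for coupling below $1/R$. This raises the question of what uneven activeness really costs.

Earlier work does not settle it. Maximum-norm theory [3], [4] allows arbitrary schedules, but it covers a general Euclidean contraction on $N$ blocks only when its factor is below $1/\sqrt N$ [5]. Asynchronous stochastic approximation [6], [7] reduces the problem to a differential inclusion whose stability remains to be checked. A circle-criterion estimate gives a tolerance of order $R^{-1/2}$ (Remark 2). Game-dependent bounds on speed differences for best-response dynamics appear in [8]. For near-potential games, convergence to approximate equilibria is shown in [9].

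We split the coupling into a potential part of strength $s$ and a remainder of strength $\rho$. Let $\rho^*(s,R)$ be the threshold on $\rho$ for convergence in all such games, of any size. The contributions are as follows.

- The cost of uneven activeness is logarithmic, with a sharp constant:
$$\rho^*(0,R)\sim\frac{\pi}{2\ln R}\qquad(R\to\infty).$$
- For each fixed $s\in(0,1)$, the threshold lies between two negative powers of $R$, and it exceeds $R^{-1/2}$ by a power of $R$. The two exponents agree outside a countable set of $s$.
- The matching counterexamples are quadratic network aggregative games with signed weights. In them, play almost surely fails to converge to the equilibrium, even with perfect communication.

To our knowledge these thresholds are new, but several ingredients are classical. Frequency weights that are respected by static nonlinearities go back to Zames and Falb [11]. Lemma 3 is an estimate of Rademacher–Menshov type [12]. The example in Theorem 3 uses the logarithmic peak of a conjugate square wave. The same phenomenon lies behind the $\log N$ loss of cyclic relaxation [10]. Destabilizing operators are built frequency by frequency in robust control [13].

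Sections II and III describe the game and the protocol. Section IV proves convergence, Section V constructs the divergent games, and Section VI concludes. The lemmas are proved in the Appendix.

## Notation and Preliminaries

Vector norms are Euclidean and matrix norms are spectral. For a path $v$ on $\mathbb R$, let $\|v\|_2$ be its $L^2$ norm, let $\hat v(\omega)=\int v(t)e^{-i\omega t}dt$, and put
$$\Delta_v(h)=\int\|v(t+h)-v(t)\|^2dt,\qquad V(v)^2=\sup_{t_0<\dots<t_J}\sum_j\|v(t_{j+1})-v(t_j)\|^2 .$$
Then
$$\Delta_v(h)\le\min\{h^2\|\dot v\|_2^2,\ hV(v)^2,\ 4\|v\|_2^2\}.\tag{1}$$
The middle bound follows by summing along $t+h\mathbb Z$ and integrating over $t\in[0,h]$. For $0\le\beta<1$ define
$$[v]_\beta^2=\frac1{2\pi}\int|\omega|^{1+\beta}\|\hat v\|^2d\omega=c_\beta\int_0^\infty\frac{\Delta_v(h)}{h^{2+\beta}}dh,\tag{2}$$
where $c_\beta>0$ and $c_0=1/\pi$.

Composition with an $L$-Lipschitz map that fixes $0$ multiplies each of $\|v\|_2$, $\|\dot v\|_2$ and $[v]_\beta$ by at most $L$. By Plancherel's theorem, $|\int\langle u,\dot v\rangle|\le[u]_0[v]_0$. For periodic $v$, $\hat v(k)$ denotes the $k$th Fourier coefficient.

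## II. System Model

Agent $0$ is the leader and agents $1,\dots,N$ are followers. Agent $n$ chooses $x_n$ in a nonempty compact convex set $\mathcal X_n\subset\mathbb R^{M_n}$ and has cost
$$J_n(x)=f_n(x_n)+c_n(x).$$
For a follower, $c_n$ depends on $x_n$, on its neighbors and on the leader. Let $\mathcal X=\prod_n\mathcal X_n$ and $H(x)=\mathrm{col}(\nabla_{x_n}c_n(x))_n$.

**Assumption 1.** Each $f_n:\mathbb R^{M_n}\to\mathbb R$ is 1-strongly convex, and possibly nonsmooth. On $\mathcal X$,
$$H=\nabla\Psi+G,$$
where $\nabla\Psi$ is $s$-Lipschitz, $G$ is $\rho$-Lipschitz, and $s+\rho<1$.

For example, take the aggregative coupling $c_n=\langle x_n,\sum_{m\ne n}w_{nm}x_m\rangle$. One may choose $s=\|W+W^\top\|/2$ and $\rho=\|W-W^\top\|/2$, or $s=0$ and $\rho=\|W\|$.

Let $h_n$ be $f_n$ plus the indicator function of $\mathcal X_n$, and let $B_n(x)=(\partial h_n)^{-1}(-H_n(x))$. The map $B$ is $(s+\rho)$-Lipschitz. Since each $J_n$ is convex in $x_n$, the fixed point $x^*$ of $B$ is the unique Nash equilibrium. We translate so that $x^*=0$.

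**Remark 1.** Neither this class of games nor that of [1] contains the other. We require an additive smooth coupling, but allow signed weights and nonlinear aggregates. In [1] the coupling constant is a row sum, which the proof there uses as a bound on a spectral norm.

## III. The Leader-Follower Network Game

### A. Communication and Information Structure

We use the protocol of [1]. Agent $n$ holds a copy $\tilde x_n^k$ of the strategies on which its cost depends. Its own strategy and the leader's are always current. When the link from a neighbor fires, that neighbor's entry is refreshed at the end of the iteration. The leader reads current values whenever it wakes up. Let $e_n^k\in\{0,1\}$ indicate that agent $n$ is active at iteration $k$.

**Assumption 2.** Conditionally on the past, each link fires with probability at least $\gamma>0$, and follower $n$ is active with probability $q_n^k\ge\delta>0$. The leader is active at least once in any $\bar K$ consecutive iterations.

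No independence is required.

### B. Decision Making

The agents update by
$$x_n^{k+1}=\Pi_{\mathcal X_n}\big(x_n^k-e_n^k\alpha_n^kg_n^k\big),\qquad g_n^k\in\partial f_n(x_n^k)+H_n(\tilde x_n^k).\tag{3}$$

**Assumption 3.** The step sizes are deterministic and non-increasing. They satisfy $\sum_k\alpha_n^k=\infty$, $\sum_k(\alpha_n^k)^2<\infty$ and $\max_n\alpha_n^k\le\kappa\min_n\alpha_n^k$.

The *speed ratio* of the protocol is
$$R=\kappa\max\{1/\delta,\bar K\}.$$

**Definition 1.** The threshold $\rho^*(s,R)$ is the supremum of those $\rho\in[0,1-s)$ for which $x^k\to x^*$ almost surely in every game satisfying Assumption 1. This is required for every number of agents, every initial state, and every protocol satisfying Assumptions 2 and 3 with speed ratio at most $R$.

Since $\mathcal X$ is bounded, almost sure convergence implies mean square convergence.

## IV. Convergence Analysis

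We estimate norms of whole trajectories rather than a Lyapunov function of the state. The first step is the usual passage to continuous time [6], [7].

**Lemma 1.** Under Assumptions 1–3, almost surely every cluster point of $(x^k)$ equals $x(0)$ for some Lipschitz path $x:\mathbb R\to\mathcal X$ that satisfies, almost everywhere,
$$\dot x_n=-d_n g_n,\qquad g_n\in\partial h_n(x_n)+H_n(x),\qquad d_n(t)\in[1/R,1],\tag{4}$$
with $d_n$ measurable.

*Proof:* See Appendix A.

It therefore suffices to show that every such path vanishes identically. Fix one, and let $T>R$. Let $\bar x$ equal $x$ on $[-T,T]$, vanish outside $[-T-1,T+1]$, and interpolate linearly in between. Put
$$\mathcal E=\sum_n\int_{-T}^Td_n\|g_n\|^2dt,\qquad \varepsilon_T=\sup_{|t|\ge T-R}\|x(t)\| .$$
Constants hidden in $O(\varepsilon_T)$ may depend on the game, the path and $R$, but not on $T$.

**Lemma 2.** We have $\|x_n-B_n(x)\|\le\|g_n\|$ almost everywhere, and
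$$\|\dot{\bar x}\|_2^2\le\mathcal E+O(\varepsilon_T),\qquad \|\bar x\|_2^2\le\frac{R\,\mathcal E}{(1-s-\rho)^2}+O(\varepsilon_T),\tag{5}$$
$$\mathcal E\le\rho\,[\bar x]_0^2+O(\varepsilon_T).\tag{6}$$
With $u=H(\bar x)-H(0)$, uniformly for $0<h\le R$,
$$\Delta_{\bar x}(h)\le h\sum_nV(u_n)^2+O(\varepsilon_T).\tag{7}$$
Finally, if $\mathcal E=O(\varepsilon_T)$, then $x\equiv0$.

*Proof:* See Appendix B.

**Remark 2.** Inserting $[\bar x]_0^2\le\|\bar x\|_2\|\dot{\bar x}\|_2$ into (6) gives convergence when $\rho\sqrt R<1-s-\rho$. Both theorems below improve on this order.

**Lemma 3.** Every compactly supported Lipschitz path $v$ satisfies
$$V(v)^2\le\Big(\frac4\pi\ln R+8\Big)\Big(\frac{\|v\|_2^2}{R}+[v]_0^2+\|\dot v\|_2^2\Big).$$

*Proof:* See Appendix C.

The right side is additive over agents. This is why $N$ does not appear in the results.

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that
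$$(s+\rho)\Big(\frac2\pi\ln R+5\Big)\le1 .$$
Then (3) converges to $x^*$ almost surely and in mean square.

*Proof:* Absorb $\nabla\Psi$ into $G$, so that $s=0$. We may assume $0<\rho\le1/5$. Write $\Lambda=\frac2\pi\ln R$ and $Y=[\bar x]_0^2$. The next three displays hold up to $O(\varepsilon_T)$.

By (5) and (6),
$$\|\dot{\bar x}\|_2^2\le\rho Y,\qquad\|\bar x\|_2^2/R\le2\rho Y.$$
Apply Lemma 3 to each $u_n$ and sum. Since $H$ is $\rho$-Lipschitz,
$$\sum_nV(u_n)^2\le(2\Lambda+8)\,\rho^2(1+3\rho)\,Y .$$
Split the integral (2) for $Y$ at $h=1$ and $h=R$. Use (7) on the middle part and (1) on the other two:
$$Y\le\frac1\pi\Big(\|\dot{\bar x}\|_2^2+\ln R\sum_nV(u_n)^2+\frac{4\|\bar x\|_2^2}R\Big)\le\Big(3\rho+\Lambda(\Lambda+4)\rho^2(1+3\rho)\Big)Y .$$
The hypothesis gives $\rho(\Lambda+2)\le1-3\rho$. Hence the last coefficient is at most $3\rho+(1-3\rho)(1-9\rho^2)<1$, and $Y=O(\varepsilon_T)$. By (6), $\mathcal E=O(\varepsilon_T)$. Lemmas 2 and 1 finish the proof. ∎

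For fixed $s>0$, Theorem 1 says nothing once $R$ is large. In that regime an agent can almost freeze, or track its best response almost exactly. The following definition idealizes this behavior.

**Definition 2.** A *holding pair* is a pair $(x,u)$ of continuous, piecewise linear, compactly supported real functions with $\dot x\,(u-x)=0$ almost everywhere. Thus $x$ moves only while it equals $u$. For $0<\beta<1$ let
$$\ell(\beta)=\inf\big\{[u]_\beta/[x]_\beta:\ (x,u)\text{ is a holding pair},\ x\ne0\big\}.$$

Taking $u=x$ shows that $\ell(\beta)\le1$.

**Lemma 4.** Let $x,u$ be compactly supported Lipschitz real functions, and let $d:\mathbb R\to[1/R,1]$ be measurable. For $0<\beta<1$,
$$\ell(\beta)[x]_\beta\le[u]_\beta+C\Big(\int\frac{\dot x^2}d+d\,(u-x)^2+\dot u^2\Big)^{1/2},$$
where $C$ depends only on $\beta$.

*Proof:* See Appendix D.

**Theorem 2.** Let Assumptions 1–3 hold, and let $0<\beta<1$ and $s<\ell(\beta)$. There is $c=c(s,\beta)>0$ such that (3) converges to $x^*$ almost surely and in mean square whenever
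$$\rho\le c\,R^{-\beta/(1+\beta)}.$$

*Proof:* Take $c\le(\ell(\beta)-s)/2$ and put $u=B(\bar x)$. Apply Lemma 4 to every scalar coordinate of $(\bar x,u)$. For $d$, use the speed of the corresponding agent on $[-T,T]$, and $1$ elsewhere. By Lemma 2, the integrals sum to at most $3\mathcal E+O(\varepsilon_T)$.

Minkowski's inequality and $[u]_\beta\le(s+\rho)[\bar x]_\beta$ then give
$$[\bar x]_\beta^2\le C\mathcal E+O(\varepsilon_T),\qquad C=C(s,\beta).$$
By Hölder's inequality in frequency and (5),
$$[\bar x]_0^2\le\big(\|\bar x\|_2^2\big)^{\frac\beta{1+\beta}}\big([\bar x]_\beta^2\big)^{\frac1{1+\beta}}\le C'R^{\frac\beta{1+\beta}}\,\mathcal E+O(\varepsilon_T),$$
with $C'=C'(s,\beta)$. If also $cC'<1$, then (6) gives $\mathcal E=O(\varepsilon_T)$. ∎

**Proposition 1.** Let $A(\beta)=2^{-\beta}\pi^{-1/2}\,\Gamma(1+\frac\beta2)\,\Gamma(\frac{1-\beta}2)$. For $0<\beta<1$,
$$\sqrt{\frac{A(\beta)-1}{A(\beta)+1}}\le\ell(\beta)\le\sin\frac{\pi\beta}2 .$$
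The lower bound is positive. It tends to $1$ as $\beta\to1$ and is asymptotic to $\pi\beta/\sqrt{24}$ as $\beta\to0$.

*Proof:* The function $A$ is strictly log-convex, $\ln A=\pi^2\beta^2/12+O(\beta^3)$, and $A\to\infty$ as $\beta\to1$. This gives the last two sentences.

*Lower bound.* Put $\nu=1+\beta$. We use the Hardy inequality of Loss and Sloane [14], whose constant is that of [15]. For $r\in C_c^\infty(a,b)$, and hence for $r\in H_0^1(a,b)$,
$$\frac12\iint_{(a,b)^2}\frac{(r(t)-r(t'))^2}{|t-t'|^{1+\nu}}\ge\frac{A-1}\nu\int_a^br^2\Big(\frac1{t-a}+\frac1{b-t}\Big)^\nu .$$

For a holding pair let $r=u-x$. The set $\{r\ne0\}$ has finitely many components $I=(a,b)$, and $x$ is constant on each. Split the form $Q(v)=\frac12\iint(v(t)-v(t'))^2|t-t'|^{-1-\nu}$ into the part $Q_1$ over $\bigcup I\times I$ and the rest $Q_2$. Then $Q(x)=Q_2(x)$ and $Q_1(r)=Q_1(u)$. Moreover,
$$Q_2(r)\le\frac2\nu\sum_I\int_Ir^2\big((t-a)^{-\nu}+(b-t)^{-\nu}\big)\le\frac2{A-1}Q_1(u).$$
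By the triangle and Cauchy–Schwarz inequalities,
$$Q(x)\le\big(Q_2(u)^{1/2}+Q_2(r)^{1/2}\big)^2\le\frac{A+1}{A-1}\,Q(u).$$

*Upper bound.* This is a computation of the angle between past and future, in the sense of [16]. Define $x$ and $u$ by
$$\hat x(\omega)=(\eta+i\omega)^{-1-\beta/2}(1+i\eta\omega)^{-1},\qquad u(t)=x(t)+\cos(\tfrac{\pi\beta}2)\,x(-t).$$
The function $x$ is real, lies in $H^1$, and vanishes for $t\le0$. Hence $(x,u)$ is an $H^1$ limit of holding pairs.

As $\eta\to0$, the mass of $|\omega|^{1+\beta}|\hat x|^2$ diverges, and all but a vanishing fraction lies where $\eta\ll|\omega|\ll1/\eta$. There $\overline{\hat x}/\hat x\to-e^{\pm i\pi\beta/2}$. Therefore
$$[u]_\beta/[x]_\beta\to\big|1-\cos(\tfrac{\pi\beta}2)e^{i\pi\beta/2}\big|=\sin\tfrac{\pi\beta}2 .\qquad∎$$

## V. Divergent Games and Sharpness

The next lemma turns a periodic signal into a finite game. The agents of that game follow phase-shifted copies of the signal.

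**Lemma 5.** Let $D(t)$ be a measurable, $P$-periodic, diagonal $L\times L$ matrix with diagonal entries in $[1/R,1]$. Let $W$ be a Fourier multiplier on $P$-periodic functions with finitely many nonzero symbols $W(k)=S(k)+G(k)$. Assume that $S(k)$ is Hermitian, $\|S(k)\|\le s$ and $\|G(k)\|\le\rho$. If
$$\dot x=-D(x+Wx)$$
has a nonzero $P$-periodic solution, then $\rho^*(s,R)\le\rho$.

More precisely, for each $\rho'\in(\rho,1-s)$ there are a quadratic game with parameters $(s,\rho')$ and a protocol with $\delta=1/R$ and $\gamma=\kappa=\bar K=1$, in which $\mathbf P\{x^k\to x^*\}=0$ unless the followers start at equilibrium.

*Proof:* See Appendix E.

**Theorem 3.** As $R\to\infty$,
$$\frac1{\rho^*(0,R)}=\frac2\pi\ln R+O(\ln\ln R).$$

*Proof:* Theorem 1 gives one inequality. For the other, let $\eta=1/\ln R$, $K=\lfloor\eta^3R\rfloor$ and $\tau=1/(\eta^2R)$, so that $K\tau\le\eta$. Put
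$$u(t)=\frac4\pi\sum_{\substack{1\le k\le K\\k\text{ odd}}}\frac{\cos kt}k,\qquad U=u(0)=\frac2\pi\ln K+O(1).$$
Let $d$ be $\pi$-periodic, equal to $\eta R$ on $[0,\tau]$ and to $\eta$ on $(\tau,\pi)$. Let $x$ be the $2\pi$-periodic solution of $\dot x=-d(x-u)$. Then $|x|\le U$ and $x(t+\pi)=-x(t)$.

On $[0,\tau]$ we have $u\ge U-2K\tau$, and $\int_0^\tau d=1/\eta$. Hence $x(\tau)=U(1+O(\eta))$. Also $\int_\tau^\pi|\dot x|\le2\pi\eta U$, so $x(0)=-x(\pi)=-U(1+O(\eta))$. For odd $|k|\le K$, integration by parts on $[0,\tau]$ gives
$$ik\,\hat x(k)=\frac1\pi\int_0^\pi\dot x\,e^{-ikt}dt=\frac{x(\tau)-x(0)+O(\eta U)}\pi=\frac{2U}\pi\big(1+O(\eta)\big).$$

Set $W(k)=-\hat u(k)/\hat x(k)$ for these $k$, and $W(k)=0$ otherwise. Then $Wx=-u$. Since $|k\hat u(k)|=2/\pi$, we get $|W(k)|\le(1+O(\eta))/U$. Rescale time so that the speeds lie in $[1/R,1]$, and apply Lemma 5. ∎

For $s>0$ we avoid solving the dynamics. By the symmetry of the potential part, a test function suffices.

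**Lemma 6.** Let $x,u$ be real vector-valued trigonometric polynomials of period $2\pi$. Suppose that $\hat x(1)\ne0$ and $\|\hat u(k)\|\le s\|\hat x(k)\|$ for all $k$. For $\Theta>0$ put
$$\mathcal I=\sum_i\int_0^{2\pi}\Big(2|\dot x_i(u_i-x_i)|+\frac{\dot x_i^2}\Theta+\frac\Theta R(u_i-x_i)^2\Big)dt .$$
Then $\rho^*(s,R)\le\mathcal I/(2\pi\|\hat x(1)\|^2)$.

*Proof:* See Appendix F.

**Theorem 4.** For $0<s<1$ define
$$\beta_*(s)=\inf\{\beta\in(0,1):\ell(\beta)>s\},\qquad\theta(s)=\frac{\beta_*(s)}{1+\beta_*(s)},$$
and let $\theta(s^-)$ be the left limit of this nondecreasing function. As $R\to\infty$,
$$R^{-\theta(s)-o(1)}\le\rho^*(s,R)\le R^{-\theta(s^-)+o(1)}.\tag{8}$$
In particular, $\rho^*(s,R)=R^{-\theta(s)+o(1)}$ for all but countably many $s$. For every $s\in(0,1)$,
$$\frac{2\arcsin s}{\pi+2\arcsin s}\le\theta(s^-)\le\theta(s)<\frac12,\tag{9}$$
and $\theta(s)=O(s)$ as $s\to0$.

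*Proof:* Proposition 1 gives (9) and the last claim. Theorem 2 gives the left side of (8).

For the right side, fix $0<\beta<\beta_*(s^-)$. Then $\ell(b)<s$ for all $b\in(0,\beta]$. We show that $\rho^*(s,R)=O(R^{-\beta/(1+\beta)})$, with constants depending only on $s$ and $\beta$. The idea is to combine holding pairs on many time scales, so that the spectral condition of Lemma 6 holds at every frequency.

*Step 1: building blocks.* The *profile* of a holding pair is
$$p(z)=\omega^2\big(s^2|\hat x(\omega)|^2-|\hat u(\omega)|^2\big),\qquad\omega=e^z .$$
Since the pair is piecewise linear with compact support, $|p(z)|\le Ce^{-2|z|}$. Also,
$$\int p(z)e^{bz}dz=\pi\big(s^2[x]_b^2-[u]_b^2\big).$$
So for each $b\in(0,\beta]$ some pair makes this integral positive. By translation and dilation we may take its support in $[0,\pi]$.

For $b=0$ we need a stronger property. Let $x$ rise from $0$ to $1$ on $[0,\eta]$, stay at $1$, and fall to $0$ on $[\pi-\eta,\pi]$. Let $u$ consist of the two symmetric triangles of height one on $[0,2\eta]$ and $[\pi-2\eta,\pi]$. This is a holding pair, and for $\omega>0$,
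$$|\omega\hat x|=2\Big|\sin\frac{\omega(\pi-\eta)}2\Big|\,\frac{|\sin(\omega\eta/2)|}{\omega\eta/2},\qquad|\omega\hat u|\le8\min\Big\{\omega\eta,\frac1{\omega\eta}\Big\}.$$
For small $\eta$ and all $z\ge0$, its profile $p_0$ therefore satisfies
$$\int_{-\infty}^zp_0\ge c\,s^2\big(1+\min\{z,\ln(1/\eta)\}\big)-C\min\{\eta^2e^{2z},1\},$$
with absolute constants $c,C>0$. Fix $\eta$ small. Treating $e^z\le\eta^{-1/2}$ and $e^z>\eta^{-1/2}$ separately, we obtain
$$\inf_{z\ge0}\int_{-\infty}^zp_0>0.\tag{10}$$

Now use compactness of $[0,\beta]$ and a partition of unity. We get finitely many pairs $(x_j,u_j)$ with profiles $p_j$, where $j=0$ is the pair just built. We also get Lipschitz weights $\varphi_j(b)\ge0$ with $\sum_j\varphi_j=1$ and $\varphi_0(0)=1$, such that
$$p^b=\sum_j\varphi_j(b)p_j\quad\text{satisfies}\quad\inf_{b\in[0,\beta]}\int p^b(z)e^{bz}dz>0.\tag{11}$$

*Step 2: stacking the scales.* For $\zeta\ge0$, take the pair $(x_j(e^\zeta t),u_j(e^\zeta t))$ on $[0,\pi]$ and extend it by $v(t+\pi)=-v(t)$. Its even Fourier coefficients vanish. For odd $k>0$ its *surplus*
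$$\pi^2k^2\big(s^2|\hat x(k)|^2-|\hat u(k)|^2\big)$$
equals $p_j(\ln k-\zeta)$.

For a small $\epsilon>0$, let
$$b(\zeta)=\min\{\epsilon\zeta,\beta\},\qquad w(\zeta)=\exp\Big(-\int_0^\zeta b\Big).$$
Give the pair $(j,\zeta)$ the weight $\varphi_j(b(\zeta))w(\zeta)\,d\zeta$ for $0\le\zeta\le Z$. The total surplus at $k=e^z$ is
$$\Sigma_Z(z)=\int_0^Zw(\zeta)\,p^{b(\zeta)}(z-\zeta)\,d\zeta .$$

For $y\le z$ we have
$$\Big|\frac{w(z-y)}{w(z)}-e^{b(z)y}\Big|\le\epsilon y^2e^{|y|},\qquad\big|p^{b(z-y)}(y)-p^{b(z)}(y)\big|\le C\epsilon|y|e^{-2|y|}.$$
Hence, uniformly in $z\ge0$,
$$\frac{\Sigma_\infty(z)}{w(z)}=\int_{-\infty}^ze^{b(z)y}p^{b(z)}(y)\,dy+O(\epsilon).$$
By (11), the integral is bounded below by a positive constant for $z\ge z_1$, where $z_1$ does not depend on $\epsilon$. For $z\le z_1$ it equals $\int_{-\infty}^zp_0+O(\epsilon z_1)$, and (10) applies.

We can therefore fix $\epsilon$ so that $\Sigma_\infty\ge0$ on $[0,\infty)$. With this choice, $w(\zeta)=O(e^{-\beta\zeta})$.

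*Step 3: the finest scale.* Take $e^Z=\Theta=R^{1/(1+\beta)}$. For $0\le z\le Z$,
$$\Sigma_Z(z)\ge\Sigma_\infty(z)-Cw(Z)\ge-Cw(Z).$$
For $z>Z$, direct integration gives $|\Sigma_Z(z)|\le C\Theta^{-\beta}e^{-2(z-Z)}$. Thus
$$\Sigma_Z(\ln k)\ge-\frac{C\,\Theta^{-\beta}}{1+k^2/\Theta^2}.$$

Add one more pair, in which $u=0$ and $x$ is the periodic solution of $\dot x=\Theta(\operatorname{sign}\sin t-x)$. Its surplus at odd $k$ is $4s^2/(1+k^2/\Theta^2)$. Giving it weight $C'\Theta^{-\beta}$, with $C'$ large, makes every total surplus nonnegative.

*Step 4: the cost.* The extra pair has $\mathcal I=O(1)$. The pair $(j,\zeta)$ satisfies $\dot x(u-x)=0$, so it has $\mathcal I=O(e^\zeta/\Theta+e^{-\zeta}\Theta/R)$. The weighted total of $\mathcal I$ is therefore
$$O(\Theta^{-\beta}+\Theta/R)=O\big(R^{-\beta/(1+\beta)}\big).$$
The weighted total of $|\hat x(1)|^2$ is bounded below, because of the pairs with $j=0$ and small $\zeta$.

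Truncate all Fourier series at a common order. By dominated convergence, a high enough order at most doubles the total of $\mathcal I$. Only finitely many totals now matter. By Carathéodory's theorem, finitely many weighted pairs reproduce all of them. Multiply each such pair by the square root of its weight, stack the pairs into vectors $x$ and $u$, and apply Lemma 6. ∎

As an illustration, at $R=10^6$ Theorem 1 permits coupling $0.072$, whereas $1/R=10^{-6}$. At $s=1/3$, Proposition 1 gives $0.17<\theta(s^-)\le\theta(s)\le1/3$.

## VI. Conclusion

For games with strongly convex private costs and additive smooth coupling, we determined how the tolerable coupling scales with the speed ratio, uniformly in the number of agents. Without a separate potential part, the threshold is asymptotic to $\pi/(2\ln R)$. A potential part cannot cause divergence by itself, as (6) shows. It does, however, reduce the tolerance for any other coupling to a negative power of $R$.

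We have not evaluated the exponent in closed form, nor excluded jumps of $\theta$. We conjecture that $\ell(\beta)=\sin(\pi\beta/2)$. This would make the lower bound in (9) the exact exponent for every $s$.

## Appendix

### A. Proof of Lemma 1

Let $\bar\alpha^k=\max_n\alpha_n^k$ and $t_k=\sum_{j<k}\bar\alpha^j$. Interpolate $x^k$ and the clocks $\vartheta_n(t_k)=\sum_{j<k}e_n^j\alpha_n^j$ linearly at the times $t_k$. The sub-gradients are bounded, so these interpolants are Lipschitz.

*Staleness.* Fix $\eta>0$. A given link is silent for $\lceil\eta/\bar\alpha^k\rceil$ iterations from $k$ on with probability at most
$$(1-\gamma)^{\eta/\bar\alpha^k}=O\big((\bar\alpha^k)^2\big).$$
By the Borel–Cantelli lemma, the time between refreshes, measured in $t$, tends to zero almost surely. Hence $H_n(\tilde x_n^k)-H_n(x^k)\to0$.

*Clocks.* For a follower, $\sum_j(e_n^j-q_n^j)\alpha_n^j$ is an $L^2$-bounded martingale and so converges. Also $q_n^j\alpha_n^j\in[\bar\alpha^j/R,\bar\alpha^j]$. For the leader, monotonicity of the steps gives
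$$\sum_{k\le j<k'}e_0^j\bar\alpha^j\ge\frac{t_{k'}-t_k}{\bar K}-\bar\alpha^k.$$

Shift time along a subsequence on which $x^k$ tends to the given cluster point, and recenter the clocks. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to $(x,\vartheta)$. The preceding estimates give $d_n=\dot\vartheta_n\in[1/R,1]$.

*The inclusion.* For $z\in\mathcal X_n$, nonexpansiveness of the projection gives
$$\|x_n^{k+1}-z\|^2\le\|x_n^k-z\|^2-2e_n^k\alpha_n^k\Big(f_n(x_n^k)-f_n(z)+\langle H_n(\tilde x_n^k),x_n^k-z\rangle\Big)+O\big((\bar\alpha^k)^2\big).$$
Sum over a bounded time interval and pass to the limit. At every time where $x$ and $\vartheta$ are differentiable, we obtain
$$\langle\dot x_n,x_n-z\rangle\le-d_n\big(f_n(x_n)-f_n(z)+\langle H_n(x),x_n-z\rangle\big)$$
for all $z\in\mathcal X_n$. This is (4). ∎

### B. Proof of Lemma 2

The map $(\partial h_n)^{-1}$ is nonexpansive, and $x_n=(\partial h_n)^{-1}(g_n-H_n(x))$. Hence $\|x_n-B_n(x)\|\le\|g_n\|$, and so $(1-s-\rho)\|x\|\le\|g\|$. Together with $1/R\le d_n\le1$, this gives (5).

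The function $\Phi(x)=\sum_nf_n(x_n)+\Psi(x)+\langle G(0),x\rangle$ is Lipschitz on $\mathcal X$. The chain rule for convex functions gives $\frac d{dt}\Phi(x)=\langle g-G(x)+G(0),\dot x\rangle$ almost everywhere. Therefore
$$\mathcal E=-\int_{-T}^T\langle g,\dot x\rangle=-\int_{\mathbb R}\langle G(\bar x)-G(0),\dot{\bar x}\rangle+O(\varepsilon_T),$$
which implies (6).

For (7), reparametrize agent $n$ by its own clock $\vartheta(t)=\int_0^td_n$. Write $y=x_n\circ\vartheta^{-1}$ and $U=H_n(x)\circ\vartheta^{-1}$, so that $-y'-U\in\partial h_n(y)$. For a fixed shift $a$, strong convexity shows that $z=y(\cdot+a)-y$ satisfies
$$(\|z\|^2)'\le-\|z\|^2+\|U(\cdot+a)-U\|^2 .$$
Since $z$ is bounded, we may integrate from $-\infty$. With $\tau_\lambda(t)=\vartheta^{-1}(\vartheta(t)-\lambda)$, this gives
$$\|x_n(t+h)-x_n(t)\|^2\le\int_0^\infty e^{-\lambda}\big\|H_n(x(\tau_\lambda(t+h)))-H_n(x(\tau_\lambda(t)))\big\|^2d\lambda .$$
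Each $\tau_\lambda$ is increasing, and $t-R\lambda\le\tau_\lambda(t)\le t$.

Integrate over $t\in[-T,T-h]$. Replacing $x$ by $\bar x$ changes the squared norm on the right only if $\lambda>(t+T)/R$, and then by $O(\varepsilon_T)$. The total change is $O(\varepsilon_T)$. By (1), the resulting integral is at most
$$\int_0^\infty e^{-\lambda}\,hV(u_n\circ\tau_\lambda)^2d\lambda\le hV(u_n)^2.$$
The remaining values of $t$ contribute $O(\varepsilon_T)$ to $\Delta_{\bar x}(h)$. This proves (7).

Finally, suppose that $\mathcal E=O(\varepsilon_T)$. Since $\varepsilon_T$ is bounded, (5) gives $x\in L^2(\mathbb R)$. A Lipschitz function in $L^2$ tends to zero at infinity, so $\varepsilon_T\to0$. Then (5) gives $x\equiv0$. ∎

### C. Proof of Lemma 3

Let $t_0<\dots<t_J$ and $f=\sum_ja_j\mathbf 1_{[t_j,t_{j+1})}$, with $\sum_j\|a_j\|^2=1$. By duality it suffices to bound $|\int\langle f,\dot v\rangle|^2$.

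Along any increasing sequence of times, each $a_j$ enters at most two nonzero increments of $f$. Hence $V(f)^2\le4$ and $\Delta_f(h)\le4h$. For $\lambda>0$ it follows that
$$\frac1{2\pi}\int\frac{\omega^2\|\hat f\|^2}{\lambda^2+\omega^2}d\omega=\frac\lambda2\int_0^\infty e^{-\lambda h}\Delta_f(h)\,dh\le\frac2\lambda.\tag{12}$$

With $m(\omega)=R^{-1}+|\omega|+\omega^2$, we have
$$\frac1{m(\omega)}\le\frac2\pi\int_{1/R}^1\frac{d\lambda}{\lambda^2+\omega^2}+\frac{2/R}{R^{-2}+\omega^2}+\frac2{1+\omega^2}.$$
For $|\omega|\le1/R$ the second term suffices, and for $|\omega|\ge1$ the third. In between, use $1/|\omega|=\frac2\pi\int_0^\infty(\lambda^2+\omega^2)^{-1}d\lambda$. The last two terms dominate the omitted parts of this integral.

By (12), $\frac1{2\pi}\int\omega^2\|\hat f\|^2/m\le\frac4\pi\ln R+8$. The Cauchy–Schwarz inequality with weight $m$ finishes the proof. ∎

### D. Proof of Lemma 4

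Partition $\mathbb R$ into cells $[a_j,a_{j+1}]$ on which $\int d=1$. Each cell has length at least one. Let $\mathcal D_j$ be the part of the integral in the lemma that comes from cell $j$.

On that cell, $\int|\dot x|\le\mathcal D_j^{1/2}$ by the Cauchy–Schwarz inequality, and $|u-x|\le\mathcal D_j^{1/2}$ at some point. Choose a unit interval $I_j$ in the cell that contains this point.

Let $x^\circ$ pass linearly from $x(a_j)$ to $x(a_{j+1})$ on the middle third of $I_j$, and be constant on the two remaining parts of the cell. Let $\phi_j$ be the trapezoid supported on $I_j$ that equals one on its middle third. Put
$$u^\circ=u+\sum_j\phi_j\,(x^\circ-u).$$
Then $u^\circ=x^\circ$ wherever $x^\circ$ moves. Interpolating $u^\circ$ on fine grids that contain the corners of $x^\circ$ gives holding pairs converging to $(x^\circ,u^\circ)$ in $H^1$. Hence $\ell(\beta)[x^\circ]_\beta\le[u^\circ]_\beta$.

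Let $v$ be either $x^\circ-x$ or $u^\circ-u$. It vanishes at every $a_j$. Let $v_j$ be its restriction to cell $j$, extended by zero. Since $|x^\circ-u|\le3\mathcal D_j^{1/2}$ on $I_j$,
$$\int\dot v_j^2+\Big(\int|\dot v_j|\Big)^2\le C\mathcal D_j .$$
At most two of the $v_j$ contribute to any increment of $v$. So (1) gives
$$\Delta_v(h)\le C\min\{h^2,h\}\sum_j\mathcal D_j.$$
Because $0<\beta<1$, (2) yields $[v]_\beta^2\le C(\beta)\sum_j\mathcal D_j$. The triangle inequality concludes. ∎

### E. Proof of Lemma 5

Fix $\rho'\in(\rho,1-s)$. If there is none, the claim is trivial.

*A finite unstable system.* For $\lambda\ge0$, let $T_\lambda v$ be the periodic solution of $\dot y+\lambda y=-D(y+v)$. On periodic $L^2$, the operator $T_\lambda$ is compact and norm-continuous in $\lambda$. By hypothesis, $1$ is an eigenvalue of $T_0W$.

Suppose that $W(k)=0$ for $|k|>K$. For $M>2K$, let $W_M$ be the multiplier whose symbol is the $M$-periodization of that of $W$. The difference $W_M-W$ is uniformly bounded and acts only on frequencies $|k|\ge M-K$. By compactness, $T_\lambda W_M\to T_0W$ in norm as $\lambda\downarrow0$ and $M\to\infty$.

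Nonzero eigenvalues of compact operators persist under small perturbations. So for some $\lambda>0$ and $M$, the operator $T_\lambda W_M$ has an eigenfunction $y$ whose eigenvalue $\mu$ satisfies $|\mu^{-1}-1|<\rho'-\rho$.

Let $\mathbf W$ be the block circulant matrix with $M$ block rows and the symbol of $W_M$. The functions $X_j(t)=e^{\lambda t}y(t+jP/M)$, $0\le j<M$, solve
$$\dot X_j=-D(t+jP/M)\big(X+\mu^{-1}\mathbf WX\big)_j .$$
Separate real and imaginary parts. This gives a real matrix $J=I+\mathbf S+\mathbf G$, with $\mathbf S$ symmetric, $\|\mathbf S\|\le s$ and $\|\mathbf G\|\le\rho'$. It also gives a periodic diagonal schedule $\mathbf D(t)$, with diagonal entries in $[1/R,1]$, for which $\dot X=-\mathbf D(t)JX$ has a Floquet multiplier of modulus greater than one.

Replace $J$ by a smallest principal submatrix that admits such a schedule. The norm bounds are preserved. The new $J$ is irreducible, because the multipliers of a block triangular system are those of its diagonal blocks. Also $R>1$, since the system with $\mathbf D=I$ is stable.

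*Every direction can grow.* Let $\mathcal V$ be the set of initial vectors whose solutions are bounded for $t\ge0$ under every schedule. It is a proper subspace. It is invariant under $e^{-t\mathbf DJ}$, and hence under $\mathbf DJ$, for every constant schedule $\mathbf D$. Taking differences, it is invariant under $E_nJ$ for every coordinate projection $E_n$.

Since $J$ is invertible, $\mathcal V$ is a $J$-invariant coordinate subspace. Irreducibility gives $\mathcal V=\{0\}$. By approximation and compactness of the unit sphere, there are finitely many continuous schedules of finite duration such that each nonzero vector is stretched by a factor above $4$ by one of them.

*The game.* Give follower $n$ the strategy set $[-1,1]$ and the cost
$$\tfrac12J_{nn}x_n^2+x_n\sum_{m\ne n}J_{nm}x_m,$$
with private part $x_n^2/2$. Add an uncoupled leader that is always active, and let all links always fire. Take $\alpha^k=1/(k+3)$. Since $\alpha^k\|J\|<1$, a nonzero follower profile never becomes zero.

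Divide the iterations into blocks. At the start $k_0$ of a block, select a schedule that stretches $x^{k_0}$. Activate the followers independently with probabilities $\mathbf D_{nn}(t_k-t_{k_0})$ until its duration has elapsed.

Consider the recursion on this block without projections. Its conditional mean is an Euler scheme for the schedule. In all late blocks the mean therefore ends with norm at least $3\|x^{k_0}\|$. By Gronwall's inequality, the conditional variance is at most $C\|x^{k_0}\|^2\sum_{k\in\text{block}}(\alpha^k)^2$. By Chebyshev's inequality and the conditional Borel–Cantelli lemma, almost surely this recursion at least doubles the norm in all but finitely many blocks.

If $x^k\to0$, the projections are eventually inactive. The norm of the follower profile then doubles in every late block, a contradiction. ∎

### F. Proof of Lemma 6

Stretch time by the factor $\Theta$, so that the period is $2\pi\Theta$. All integrals and $L^2$ norms below are over one period. Put
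$$\mathbf x(t)=(x(t),x(-t)),\qquad\mathbf u(t)=(u(t),u(-t)).$$
The vectors $\hat{\mathbf x}(k)$ and $\hat{\mathbf u}(k)$ have a real inner product. A multiple of a Householder reflection, or of the identity, therefore gives a Hermitian matrix $S(k)$ with
$$S(k)\hat{\mathbf x}(k)=-\hat{\mathbf u}(k),\qquad\|S(k)\|\le s.$$
Take $S(-k)=\overline{S(k)}$, and $S(k)=0$ when $\hat{\mathbf u}(k)=0$. Then $\mathcal A=I+S$ is real, self-adjoint and invertible. It commutes with differentiation, and $\mathcal A\mathbf x=\mathbf x-\mathbf u$.

For real $a,b$,
$$\min_{d\in[1/R,1]}(a^2/d+db^2)\le2|ab|+a^2+b^2/R.$$
Choosing the speeds pointwise gives a periodic schedule $D$ with
$$\mathcal J:=\|D^{-1/2}\dot{\mathbf x}\|_2^2+\|D^{1/2}\mathcal A\mathbf x\|_2^2\le2\mathcal I .$$

Let $f$ be the part of $\dot{\mathbf x}$ at the harmonics $\pm1$. Then $\|f\|_2^2=8\pi\|\hat x(1)\|^2/\Theta$. Let $y$ be the periodic solution of
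$$\dot y=-Dg,\qquad g=\mathcal Ay-f.$$
It exists by the Fredholm alternative. Indeed, $\int\langle\mathcal Ay,\dot y\rangle=0$ for every periodic $y$, so the homogeneous equation has only the zero solution.

Let $y_1$ be the part of $y$ at the harmonics $\pm1$. The same identity gives
$$\mathcal K:=\|D^{1/2}g\|_2^2=\|D^{-1/2}\dot y\|_2^2=\int\langle f,\dot y\rangle\le\frac{\|f\|_2\|y_1\|_2}\Theta .$$
By the symmetry of $\mathcal A$ and the Cauchy–Schwarz inequality,
$$\|f\|_2^2=\int\langle\mathcal Ay-g,\dot{\mathbf x}\rangle=-\int\langle\dot y,\mathcal A\mathbf x\rangle-\int\langle g,\dot{\mathbf x}\rangle\le\sqrt{2\mathcal K\mathcal J}.$$
Hence $y_1\ne0$ and
$$\frac{\|f\|_2}{\|y_1\|_2}\le\frac{2\mathcal J}{\Theta\|f\|_2^2}\le\frac{\mathcal I}{2\pi\|\hat x(1)\|^2}.$$

Choose rank-one matrices $G(\pm1)$ of norm $\|f\|_2/\|y_1\|_2$ with $G(\pm1)\hat y(\pm1)=-\hat f(\pm1)$, and set $G(k)=0$ otherwise. Then $\dot y=-D(y+Sy+Gy)$, and Lemma 5 applies. ∎
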